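\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\OT}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\filter}{filter}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{\bf\Large Parallel Metric Tree Embedding\\
by Moore-Bellman-Ford with Growing Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
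A random tree embeds a graph with \emph{expected stretch} $\alpha$ if it shortens
no distance and lengthens each distance by a factor of at most $\alpha$ in
expectation. Consider a connected undirected graph with $n$ nodes, $m$ edges, and
positive weights of polynomially bounded ratio. Friedrichs and Lenzen proved that,
for each constant $\epsilon>0$, an embedding of expected stretch $O(\log n)$ can be
sampled w.h.p.\ in $\polylog n$ depth and $\OT(m^{1+\epsilon})$ work.

We give a short proof of their theorem. As they do, we start from Cohen's hop set.
We then run the usual Moore-Bellman-Ford iteration for least element lists with a
single change: all edge weights are periodically multiplied by a number slightly
larger than~$1$. An exchange argument shows that polylogarithmically many rounds
yield distance estimates that are Lipschitz in the target node, and this is enough
for the classical stretch analysis. The proof needs no auxiliary metric, simulation
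oracle, or blurring of clusters. It also saves two logarithmic factors in the depth
and work that Friedrichs and Lenzen spend after computing the hop set.
\end{abstract}

\section{Introduction}

Many optimization problems whose costs are distances become easy on trees.
Fakcharoenphol, Rao, and Talwar (FRT)~\cite{frt} showed that each $n$-point metric
embeds into a random tree with expected stretch $O(\log n)$, which is
optimal~\cite{bartal}. Their construction asks for exact distances. In a sparse
graph, however, the known algorithms of polylogarithmic depth and subquadratic work
deliver only approximate ones. An error that is negligible compared with the radius
of a cluster may be huge compared with an edge at its boundary, and that edge is
then cut far too often. Friedrichs and Lenzen~\cite{fl} were the first to overcome
this difficulty in the parallel setting.

\paragraph*{Our Contribution}

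We reprove their main theorem and its two corollaries
\cite[Theorem~7.9, Corollaries~7.10 and~7.11]{fl}. As in their paper, graphs are
connected and undirected, and weights are positive and of polynomially bounded
ratio.
\begin{itemize}
\item Suppose that paths of at most $d$ edges approximate all distances within a
factor of $1+\hat\epsilon$. We sample a tree of expected stretch
$(1+\hat\epsilon)^{O(\log n)}\cdot O(\log n)$, w.h.p.\ in depth $O(d\log^2 n)$ and
work $O(md\log^3 n)$ (Theorem~\ref{thm:main}). The bounds in~\cite{fl} are
$O(d\log^4 n)$ and $O(m(d+\log n)\log^5 n)$. Our proof of this theorem cites only
parallel sorting and prefix computations.
\item For each constant $\epsilon>0$, Cohen's hop set~\cite{cohen-hop} then gives,
w.h.p., expected stretch $(16+o(1))\ln n$ in $\polylog n$ depth and
$\OT(m^{1+\epsilon})$ work (Corollary~\ref{cor:main}). Starting from a spanner
instead gives work $\OT(m+n^{1+\epsilon})$ and expected stretch
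$O(\epsilon^{-1}\log n)$ for constant $0<\epsilon\le1$
(Corollary~\ref{cor:spanner}).
\end{itemize}

\paragraph*{Our Approach}

Let $f(s,v)$ be the estimated distance from a potential cluster center $s$ to a
node $v$. The FRT analysis does not require $f$ to be a metric, or even symmetric.
It is enough that $f$ never underestimates, that $f(s,s)=0$, and that
$|f(s,u)-f(s,v)|$ is at most a constant times the distance between $u$ and~$v$.
Estimates with the last property are called \emph{smooth}~\cite{smooth}.

The values of the Moore-Bellman-Ford (MBF) algorithm are smooth once it has
converged, but even with a hop set, convergence may take very long. We enforce it by
multiplying all weights by $1+2\hat\epsilon$ after every $d$ rounds. A walk now pays
a surcharge for going on beyond its next $d$ edges, whereas the hop set lets it
finish within these edges at a relative loss of $\hat\epsilon$. Therefore a cheapest
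walk covers at least half of its remaining weight in each block of $d$ edges, and
it ends after $O(\log n)$ blocks. For $\hat\epsilon\le 1/\log n$, the weights have
grown by only a constant factor by then.

This is Lemma~\ref{lem:hops}, the only new ingredient. Everything else is a
standard argument, which we nevertheless give in full.

\subsection{Related Work}

\paragraph*{The Proof by Friedrichs and Lenzen}

Khan et~al.~\cite{khan} compute FRT trees by MBF iterations on the least element
(LE) lists of Cohen~\cite{cohen-le}. Their number of iterations depends on the hop
counts of exact shortest paths. Extending an idea from~\cite{gl}, Friedrichs and
Lenzen~\cite{fl} sample node levels and define a complete graph whose weights are
$d$-hop distances with level-dependent penalties. They prove that its shortest
paths have $O(\log^2 n)$ hops w.h.p. As this graph is too large to store, they
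decompose its adjacency matrix by levels and simulate iterations on it, justified
by a theory of filters on semimodules.

We borrow from them the use of hop sets and of geometrically growing penalties. Our
penalty depends on the position of an edge in a walk. This replaces the random
levels, the complete graph, and the simulation by one loop and one deterministic
lemma.

\paragraph*{Later Proofs}

Andoni, Stein, and Zhong~\cite{asz} apply the algorithm of~\cite{fl} to a low-hop
emulator, which lowers the work but raises the stretch to $\polylog n$. Becker,
Emek, and Lenzen~\cite{bel} repair clusters grown with approximate distances by a
randomized procedure called blurring, and obtain stretch $O(\log^2 n)$.

The simplest previous proof of the theorem that we know is due to Kyng, Probst
Gutenberg, and Rieder~\cite{kpr}. They compute approximate random-shift
decompositions~\cite{mpx} at all scales and blur them. Their analysis bounds the
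distances to cluster centers by a ball-growing argument across scales, bounds the
cut probabilities after blurring, and accounts for nodes left unclustered. None of
these steps is needed here. Their result is stronger in one respect: it requires
only an approximate shortest path routine, so it attains $\OT(m)$ work, which we do
not. Dorkofikis and Probst Gutenberg~\cite{dp} combine blurring with exponentially
distributed radii to obtain stretch $O(\log n)$ in partially dynamic graphs.

\paragraph*{Smooth Distances}

Rozho\v{n} et~al.~\cite{smooth} defined smooth estimates and showed how to obtain
them from $O(\log n)$ calls to an approximate shortest path oracle. They also give
an all-pairs variant. Their phases reduce an additive error while slightly
increasing a multiplicative one, and Section~\ref{sec:growing} rests on the same
trade-off. The advantage of our version is that it is a plain MBF recurrence, the
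same for all sources, so LE lists can handle all $n$ sources at once.

\subsection{Notation and Preliminaries}

Throughout, $G=(V,E,\omega)$ is a connected undirected graph, given by adjacency
lists, with $n\ge2$ nodes and $m$ edges. We scale the weights so that the least is
$1$, and assume that the largest, $\omega_{\max}$, is at most $\poly n$. Logarithms
are binary, $\OT$ hides factors $\polylog n$, and
$H_n:=\sum_{j=1}^n 1/j\le 1+\ln n$. Put
\[
  \Delta:=n\,\omega_{\max},\qquad k:=\lfloor\log\Delta\rfloor+1\in O(\log n),
\]
so that each simple path weighs at most $\Delta<2^k$. We write $\dist(u,v)$ for the
distance in $G$, and $\dist^d(u,v)$ for the least weight of a $u$-$v$-path with at
most $d$ edges. A \emph{tree embedding of expected stretch $\alpha$} is a random
weighted tree $T$ whose nodes include $V$, such that for all $u,v\in V$ we always
have $\dist_T(u,v)\ge\dist(u,v)$, and $\E[\dist_T(u,v)]\le\alpha\dist(u,v)$.

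\paragraph*{Model of Computation}

We count work and depth as in~\cite{fl}. A word may hold any number that arises,
and arithmetic, comparisons, and drawing a uniform random number have unit cost.
Sorting $N$ items takes depth $O(\log N)$ and work $O(N\log N)$~\cite{aks}, and
prefix sums and prefix minima stay within these bounds. \emph{With high probability}
(w.h.p.) means with probability at least $1-n^{-c}$, for a constant $c$ of our
choice.

\paragraph*{Hop Sets}

For an integer $d\ge1$ and $\hat\epsilon>0$, the graph $G$ \emph{contains a
$(d,\hat\epsilon)$-hop set} if
\begin{equation}\label{eq:hopset}
  \dist^d(u,v)\le(1+\hat\epsilon)\dist(u,v)\qquad\text{for all }u,v\in V.
\end{equation}
We may assume $d\le n$. The next two results are the ones that~\cite{fl} uses for
preprocessing. We need them only for the corollaries.

\begin{theorem}[Cohen~\cite{cohen-hop}]\label{thm:cohen}
For constant $\epsilon>0$, a randomized algorithm of depth $\polylog n$ and work
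$\OT(m^{1+\epsilon})$ adds $\OT(m^{1+\epsilon})$ weighted edges to $G$ such that,
w.h.p., distances are unchanged and the new graph contains a
$(d,1/\log^2 n)$-hop set for a known $d\in\polylog n$.
\end{theorem}

\begin{theorem}[Baswana and Sen~\cite{bs}]\label{thm:spanner}
For an integer $1\le\kappa\le\log n$, a randomized algorithm of depth $\polylog n$
and work $\OT(m)$ finds a spanning subgraph of $G$ with $O(\kappa n^{1+1/\kappa})$
edges in expectation, in which each distance is at most $2\kappa-1$ times that
in~$G$.
\end{theorem}

\section{Growing Edge Weights}\label{sec:growing}

In this section we define the distance estimates and show that they are smooth. No
randomness is involved. From here to Theorem~\ref{thm:main}, assume that $G$
satisfies~\eqref{eq:hopset}, and let
\[
  q:=1+2\hat\epsilon,\qquad h:=kd,\qquad
  \lambda_t:=q^{\lfloor(t-1)/d\rfloor}\quad(t\ge1).
\]

\begin{definition}[Cost of a Walk]
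A walk $p$ that traverses the edges $e_1,\dots,e_\ell$ in this order has
$\cost(p):=\sum_{t=1}^{\ell}\lambda_t\,\omega(e_t)$. Let $f(s,v)$ be the least cost
of a walk from $s$ to $v$. Let $f_t(s,v)$ be the least cost of such a walk with at
most $t$ edges, or $\infty$ if there is none.
\end{definition}

Each edge costs at least $1$, so the minimum is attained. All $\lambda_t$ are at
least $1$, and the first $d$ of them equal $1$. Hence
\begin{equation}\label{eq:sandwich}
  \dist(s,v)\le f(s,v)\le\dist^d(s,v)\le\Delta ,
\end{equation}
where the last step uses that $\dist^d(s,v)$ is finite by~\eqref{eq:hopset}. In
particular, $f(v,v)=0$.

\begin{lemma}\label{lem:hops}
Every cheapest walk from $s$ to $v$ has at most $h$ edges. In particular, $f=f_h$.
\end{lemma}

\begin{proof}
Fix a cheapest walk, and let $R_j$ be the total weight $\omega$ of the edges that
follow its first $jd$ edges. If $R_j>0$, these edges form a suffix that contributes
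at least
\[
  q^j(R_j-R_{j+1})+q^{j+1}R_{j+1}=q^j(R_j+2\hat\epsilon R_{j+1})
\]
to the cost. By~\eqref{eq:hopset}, we can replace the suffix with a path of at most
$d$ edges and weight at most $(1+\hat\epsilon)R_j$. This path contributes at most
$q^j(R_j+\hat\epsilon R_j)$. The replacement cannot be cheaper, so
$R_{j+1}\le R_j/2$, an inequality that also holds if $R_j=0$. Since
$R_0\le f(s,v)\le\Delta<2^k$, we get $R_k<1$. Thus no edge follows the first $kd$.
\end{proof}

\begin{corollary}[Smoothness]\label{cor:smooth}
For all $s,u,v\in V$, we have $|f(s,u)-f(s,v)|\le q^k\dist(u,v)$.
\end{corollary}

\begin{proof}
If $\{u,v\}\in E$, append this edge to a cheapest walk from $s$ to $u$. Its position
is at most $h+1$, so $f(s,v)\le f(s,u)+q^k\omega(u,v)$. For general $u$ and $v$, sum
this inequality along a shortest path, in either direction.
\end{proof}

\section{FRT Construction}

We build the FRT tree with $f$ in place of the metric (Section~\ref{sec:tree}),
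compute the information that determines it (Section~\ref{sec:lists}), and collect
the results (Section~\ref{sec:results}).

\subsection{Trees from Smooth Estimates}\label{sec:tree}

The construction and its analysis are those of FRT~\cite{frt}, which build
on~\cite{ckr}. We go through them to check that~\eqref{eq:sandwich} and smoothness
suffice.

Choose a uniformly random total order $\preceq$ on $V$ and, independently, a uniform
$\beta\in[1/2,1)$. For $r\ge0$, the \emph{center} $c(v,r)$ is the first node $s$ in
this order with $f(s,v)\le r$. For $0\le i\le k+1$, let $r_i:=\beta2^i$ and
$v_i:=c(v,r_i)$. By~\eqref{eq:sandwich}, $r_0<1$ gives $v_0=v$, and
$r_{k+1}>\Delta$ shows that $v_{k+1}$ is the same for all~$v$.

The nodes of the tree $T$ at level $i$ are the distinct sequences
$(v_i,\dots,v_{k+1})$, $v\in V$. For $i\le k$, an edge of weight $r_{i+1}$ joins
this sequence to its parent $(v_{i+1},\dots,v_{k+1})$. We identify $v$ with the leaf
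$(v_0,\dots,v_{k+1})$.

\begin{lemma}\label{lem:stretch}
$T$ is a tree embedding of $G$ of expected stretch $16q^kH_n$.
\end{lemma}

\begin{proof}
Let $u\ne v$ have their lowest common ancestor at level $\ell\ge1$. Then
$u_\ell=v_\ell$, $u_{\ell-1}\ne v_{\ell-1}$, and
$\dist_T(u,v)=2(r_1+\dots+r_\ell)$. Both nodes are within distance $r_\ell$ of their
common center by~\eqref{eq:sandwich}, so
\[
  \dist(u,v)\le2r_\ell\le\dist_T(u,v)\le8r_{\ell-1}
  \le8\sum_{i=0}^{k}r_i\,\mathbf{1}[u_i\ne v_i].
\]
For fixed $r$, let $P(r):=\Prob[c(u,r)\ne c(v,r)]$. The radius $r_i$ is independent
of the order, and has density $2^{1-i}\le2/r$ at each $r\in[2^{i-1},2^i)$. These
intervals are disjoint, hence
\begin{equation}\label{eq:integral}
  \E[\dist_T(u,v)]\le16\int_0^\infty P(r)\,dr .
\end{equation}

Number the nodes $s_1,\dots,s_n$, independently of $\preceq$, so that
$a_j:=\min\{f(s_j,u),f(s_j,v)\}$ is nondecreasing, and let
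$b_j:=\max\{f(s_j,u),f(s_j,v)\}$. Suppose that $c(u,r)\ne c(v,r)$, and let $s_j$ be
the earlier of these two centers. Then $s_j$ is the first node of
$\{s_i\mid a_i\le r\}$, so it precedes $s_1,\dots,s_{j-1}$. Moreover $r<b_j$, as
otherwise $s_j$ would be the center of both $u$ and $v$. A given $s_j$ precedes
$s_1,\dots,s_{j-1}$ with probability $1/j$. Therefore
$P(r)\le\sum_j\mathbf{1}[a_j\le r<b_j]/j$, and Corollary~\ref{cor:smooth} gives
\[
  \int_0^\infty P(r)\,dr\le\sum_{j=1}^n\frac{b_j-a_j}{j}\le q^kH_n\dist(u,v).
\]
Inserting this into~\eqref{eq:integral} proves the lemma.
\end{proof}

\subsection{Computing LE Lists}\label{sec:lists}

We cannot afford all $n^2$ values of $f$. As in~\cite{cohen-le,khan}, each node
keeps only those that could determine one of its centers. Say that a pair $(s,x)$
\emph{dominates} $(s',x')$ if $s\preceq s'$ and $x\le x'$. This is a partial order.
For a finite set $X$ of pairs, let $\filter(X)$ consist of those that no other pair
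in $X$ dominates. The \emph{LE list} of $v$ after $t$ rounds is
\[
  L_t(v):=\filter(F_t(v)),\qquad\text{where }
  F_t(v):=\{(s,f_t(s,v))\mid s\in V,\ f_t(s,v)<\infty\}.
\]
Thus $L_0(v)=\{(v,0)\}$. Write $X+y:=\{(s,x+y)\mid(s,x)\in X\}$. Let $N[v]$ consist
of $v$ and its neighbors, and put $\omega(v,v):=0$.

\begin{lemma}\label{lem:recurrence}
For all $t\ge1$ and $v\in V$,
\begin{equation}\label{eq:round}
  L_t(v)=\filter\Bigl(\,\bigcup_{u\in N[v]}
  \bigl(L_{t-1}(u)+\lambda_t\,\omega(u,v)\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
  f_t(s,v)=\min_{u\in N[v]}\{f_{t-1}(s,u)+\lambda_t\,\omega(u,v)\}.
\]
Here ``$\le$'' holds because an edge appended to a walk of at most $t-1$ edges has
a multiplier of at most $\lambda_t$. For ``$\ge$'', split off the last edge of a
walk with exactly $t$ edges, and take $u=v$ for a shorter walk.

Let $X$ be the union in~\eqref{eq:round}, and $Y$ the same union with $F_{t-1}$ in
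place of $L_{t-1}$. Each of $F_t(v)$ and $X$ is a subset of $Y$ that contains a
dominating pair for every pair of $Y$. For $F_t(v)$ this is the recurrence above,
and for $X$ it holds because shifts preserve domination. Any such subset has the
same undominated pairs as $Y$. Hence $\filter(X)=\filter(Y)=L_t(v)$.
\end{proof}

\begin{lemma}\label{lem:short}
W.h.p., $|L_t(v)|\in O(\log n)$ for all $v\in V$ and $0\le t\le h$.
\end{lemma}

\begin{proof}
Fix $v$ and $t$. Since $f_t$ does not depend on $\preceq$, we can number the nodes
$s_1,\dots,s_n$ by nondecreasing $f_t(s_j,v)$, independently of $\preceq$. The node
$s_j$ occurs in $L_t(v)$ only if it precedes $s_1,\dots,s_{j-1}$. This event has
probability $1/j$, whatever the relative order of $s_1,\dots,s_{j-1}$, so these $n$
events are independent. Consequently,
\[
  \E\bigl[2^{|L_t(v)|}\bigr]\le\prod_{j=1}^n\Bigl(1+\frac1j\Bigr)=n+1 .
\]
By Markov's inequality, $\Prob[|L_t(v)|\ge C\log n]\le(n+1)n^{-C}$. There are only
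$n(h+1)\le\poly n$ lists, so a union bound with a large constant $C$ finishes the
proof.
\end{proof}

\subsection{Tree Embedding in Polylogarithmic Depth}\label{sec:results}

The algorithm draws $\preceq$ and $\beta$, applies~\eqref{eq:round} at all nodes for
$t=1,\dots,h$, and reads $T$ off the final lists.

\begin{theorem}\label{thm:main}
Suppose we are given $d$, $\hat\epsilon>0$, and a connected undirected graph $G$ of
polynomially bounded weight ratio that contains a $(d,\hat\epsilon)$-hop set. Then
we can sample a tree embedding of $G$ of expected stretch
$16(1+2\hat\epsilon)^kH_n$, where $k\in O(\log n)$. W.h.p., this takes depth
$O(d\log^2 n)$ and work $O(md\log^3 n)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stretch} gives the stretch, so it remains to compute $T$. We draw
$\preceq$ by sorting random keys. The following bounds hold whenever the lists are
as short as in Lemma~\ref{lem:short}.

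To evaluate~\eqref{eq:round}, node $v$ collects $O(\deg(v)\log n)$ pairs $(s,x)$ and
sorts them lexicographically. It keeps a pair if and only if its value $x$ is
strictly below all earlier values, which is a prefix minimum computation. One round
thus takes depth $O(\log n)$ and work $O(m\log^2 n)$, and there are
$h\in O(d\log n)$ rounds.

By Lemma~\ref{lem:hops}, $f_h=f$. For $s=c(v,r)$, the pair $(s,f(s,v))$ is in
$L_h(v)$, since another pair dominating it would contradict the choice of $s$.
Hence $v_i$ is the first node in $L_h(v)$ whose value is at most $r_i$. After
finding all $v_i$, sort the $n$ sequences $(v_{k+1},\dots,v_0)$ lexicographically.
The tree nodes at level $i$ correspond to the maximal runs of sequences that agree
on $(v_{k+1},\dots,v_i)$. Prefix sums number the runs, and the parent of a run is
the run at level $i+1$ containing it. These last steps take depth $O(\log^2 n)$ and
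work $O(n\log^2 n)$.
\end{proof}

With $\alpha=1+\hat\epsilon$, we have $1+2\hat\epsilon\le\alpha^2$. The stretch is
therefore $O(\alpha^{O(\log n)}\log n)$, as in \cite[Theorem~7.9]{fl}. For the case
$\alpha=1$ of that theorem, take $\hat\epsilon=1/\log n$.

In the corollaries, the guarantees on the tree hold conditioned on the success of
the preprocessing, an event of high probability.

\begin{corollary}\label{cor:main}
Let $\epsilon>0$ be constant, and let $G$ be a connected undirected graph of
polynomially bounded weight ratio. W.h.p., we can sample a tree embedding of $G$ of
expected stretch $(16+o(1))\ln n$ in depth $\polylog n$ and work
$\OT(m^{1+\epsilon})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cohen}. The new edges weigh at least $1$, as distances are
unchanged. Discard those heavier than $2\Delta$; no path needed
for~\eqref{eq:hopset} uses them. The weight ratio is then polynomial, and
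Theorem~\ref{thm:main} applies with $\OT(m^{1+\epsilon})$ edges, $d\in\polylog n$,
and $\hat\epsilon=1/\log^2 n$. Finally,
$(1+2\hat\epsilon)^k\le e^{2k/\log^2 n}=1+o(1)$.
\end{proof}

\begin{corollary}\label{cor:spanner}
For $G$ and $\epsilon$ as above and any integer $\kappa\ge1$, we can w.h.p.\ sample
a tree embedding of expected stretch $O(\kappa\log n)$ in depth $\polylog n$ and
work $\OT(m+n^{1+1/\kappa+\epsilon})$. In particular, for constant
$0<\epsilon\le1$, work $\OT(m+n^{1+\epsilon})$ suffices for expected stretch
$O(\epsilon^{-1}\log n)$.
\end{corollary}

\begin{proof}
We may assume $\kappa\le\log n$, since $n^{1/\kappa}\in O(1)$ already for
$\kappa=\lfloor\log n\rfloor$. Run $O(\log n)$ independent copies of the algorithm
from Theorem~\ref{thm:spanner}, and keep the sparsest subgraph. By Markov's
inequality, it has $\OT(n^{1+1/\kappa})$ edges w.h.p. Apply
Corollary~\ref{cor:main} to it with parameter $\epsilon/2$, noting that
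$(1+1/\kappa)(1+\epsilon/2)\le1+1/\kappa+\epsilon$. The second claim is the first
one for $\kappa=\lceil2/\epsilon\rceil$, with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Conclusion}

Given a hop set, the LE list algorithm of Khan et~al.\ becomes a low-depth tree
embedding algorithm once its edge weights grow slowly with time. The estimates it
computes need not form a metric, and we do not claim that $T$ is the FRT tree of
any metric. Smoothness alone gives the stretch bound.

We have treated only the parallel embedding theorem of~\cite{fl}. Their algebraic
framework and its other uses are separate contributions. The factor $m^\epsilon$ in
our work bound comes entirely from the hop set, and we leave open whether the
$\OT(m)$ bound of~\cite{kpr} has an equally short proof.

\end{document}
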